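# Spurious Minima Created by Collaboration in Distributed Gradient Based Q-Learning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper we ask whether agents that can each learn the optimal Q-function alone, by the Greedy-GQ algorithm, still learn it when coupled by consensus. The agents face the same Markov decision process and differ only in their behavior policies. Let $\kappa<1$ be the standard contraction modulus of linear Q-learning, $\rho$ the largest ratio between the agents' steady-state distributions, and $\eta=(\rho-1)/(\rho+1)$. It is proved that the network criterion has no spurious local minima, in all problems with a representable optimal Q-function, if and only if $\kappa^2(1+\eta^2)\le 1$. Below this threshold, all stationary points obey an error bound with the best possible constant, also without representability. Above it, two agents can converge to a wrong policy although a single agent converges globally under every behavior policy. With state aggregation, such traps exist for every discount factor and arbitrarily similar behaviors. Consensus on the auxiliary parameters restores global convergence in both settings.**

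## I. Introduction

Q-learning with *linear function approximation* may diverge when trained off-policy, e.g., [1], [2]. The Greedy-GQ algorithm [3] avoids divergence by descending the *projected Bellman error*. This criterion is nonconvex, and the general guarantees concern only its stationary points, e.g., [3]–[5]. More is known when the projected Bellman operator is a contraction, which holds under the covariance conditions of [6], [7] and for *state aggregation*, e.g., [8]. The projected Bellman equation then has a unique solution (see also [9]). Uniqueness of the stationary point of the tabular Bellman residual is proved in [10]. Multiple solutions caused by parameter-dependent behavior are exhibited in [11].

A *multi-agent* version of Greedy-GQ was introduced by Stanković, Beko and Stanković [12]. Each agent follows its own behavior policy, the main parameters are averaged by *consensus*, and the auxiliary parameters stay local. The analysis in [12] concerns the stationary points of a weighted sum of the local projected Bellman errors. It does not say how good these points are. In *policy evaluation*, e.g., [13], [14], the issue does not arise, because the local criteria are convex. Results on decentralized Q-learning without gradient correction, e.g., [15], concern a different recursion. The general theory of decentralized nonsmooth optimization, e.g., [16], gives only criticality.

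We consider the following question: *if every agent would learn the optimal Q-function on its own, does the network learn it?* The answer can be negative even with identical dynamics, identical rewards and exact representability. We determine precisely how much behavioral diversity is admissible at a given contraction modulus (Theorems 1 and 3). We show that no positive amount is admissible for general state aggregation (Theorem 4). These statements are transferred to the stochastic algorithm without assuming bounded estimates (Theorem 2). It follows that averaging the auxiliary parameters, mentioned in [12, Remark 3] as optional smoothing, can decide whether the optimal policy is found. We know of no earlier global guarantee or counterexample of this kind for the algorithm of [12].

The proofs use Wielandt's inequality [17], a Pythagorean estimate of the type used in [18], the scaling argument of [19] and the differential inclusion method of [20].

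Section II defines the algorithms and Section III develops a network-level model. Section IV contains the convergence analysis and Section V the counterexamples.

## II. Problem Formulation. The Two Algorithms

Each of $N$ agents acts in its own copy of one finite Markov decision process (MDP). We write $x=(s,a)$ for a state-action pair, $p(s'|x)$ for the transition probabilities, $r(x)$ for the mean reward and $\gamma\in(0,1)$ for the discount factor. Agent $i$ uses a stationary *behavior policy*, which generates a Markov chain $X_i(n)=(S_i(n),A_i(n))$ with steady-state distribution $\mu_i$. Given weights $q_i>0$ with $\sum_iq_i=1$, we call $\mu=\sum_iq_i\mu_i$ the *pooled distribution*.

For features $\phi(x)\in\mathbb R^p$, let $Q_\theta=\phi^T\theta$, $V_\theta(s)=\max_aQ_\theta(s,a)$ and
$$\Delta_\theta(x)=r(x)+\gamma\sum_{s'}p(s'|x)V_\theta(s')-Q_\theta(x).$$
The criterion of [12], for the greedy target policy, is
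$$J(\theta)=\sum_{i=1}^Nq_i\|\Pi_i\Delta_\theta\|^2_{\mu_i},\tag{1}$$
where $\Pi_i$ is the $\mu_i$-orthogonal projection onto the span of the features. The problem is *realizable* if the optimal Q-function equals $Q_{\theta^*}$ for some $\theta^*$. In that case $J(\theta^*)=0$.

Let $\phi_i(n)=\phi(X_i(n))$, let $R_i(n)$ be the observed reward, and put
$$\delta_i(n)=R_i(n)+\gamma V_{\theta_i(n)}(S_i(n+1))-\phi_i(n)^T\theta_i(n).$$
The *local updates* and the *consensus step* are
$$\begin{aligned}
\theta_i'(n)&=\theta_i(n)+\alpha_nq_i[\delta_i(n)\phi_i(n)-\gamma\hat\phi_i(n)\phi_i(n)^Tw_i(n)],\\
w_i'(n)&=w_i(n)+\beta_nq_i[\delta_i(n)-\phi_i(n)^Tw_i(n)]\phi_i(n),\\
\theta_i(n+1)&=\textstyle\sum_ja_{ij}(n)\theta_j'(n).
\end{aligned}\tag{2}$$
We distinguish two algorithms:

- *Algorithm L* (local), analyzed in [12], sets $w_i(n+1)=w_i'(n)$.
- *Algorithm S* (shared) sets $w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$.

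Under the *greedy rule*, $\hat\phi_i(n)=\phi(S_i(n+1),a)$ for any action $a$ maximizing $Q_{\theta_i(n)}(S_i(n+1),\cdot)$. For $N=1$ both algorithms are then Greedy-GQ.

We also allow the *soft rule*, which averages $\phi(S_i(n+1),a)$ with probabilities proportional to $\exp\{Q_{\theta_i(n)}(S_i(n+1),a)/\tau_n\}$, where $\tau_n\to0$. It changes neither $\delta_i(n)$ nor $J$, and asymptotically it matters only near ties.

(A1) Each chain $X_i(n)$ starts in the support of $\mu_i$ and is irreducible there. The rewards are bounded, with conditional mean $r(X_i(n))$. The matrix $C=\sum_iq_iC_i$, where $C_i=E_{\mu_i}\{\phi\phi^T\}$, is nonsingular.

(A2) The matrices $A(n)=[a_{ij}(n)]$ are doubly stochastic, and $\|A(n)\cdots A(k)-\mathbf 1\mathbf 1^T/N\|\le c_0\lambda_0^{n-k}$ for all $n\ge k$, with constants $c_0$ and $\lambda_0\in(0,1)$.

(A3) $\alpha_n\propto n^{-\nu}$, $\beta_n\propto n^{-\nu'}$ and $\tau_n\propto n^{-\nu''}$, where $\frac12<\nu'<\nu\le1$ and $0<\nu''<\nu-\frac12$.

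A *run* starts at a time $n_0\ge1$ from arbitrary initial values. A large $n_0$ means small initial step sizes.

*Remark 1:* Unlike [12], we use decreasing step sizes, and our network assumption is stronger. On the other hand, we do not assume tightness, and the individual $C_i$ may be singular. The results on $J$ itself do not use (A2) or (A3).

## III. Global Model

Consider functions $f(i,x)$ with the inner product
$$\langle f,g\rangle=\sum_{i,x}q_i\mu_i(x)f(i,x)g(i,x)$$
and its norm $\|\cdot\|$. Euclidean norms are denoted by $|\cdot|$ and adjoints by $^*$. A function is *common* if it does not depend on $i$. Put $\Phi u=Q_u$.

Let $\Pi$ be the orthogonal projection onto the functions $\phi(x)^Tw_i$, and let $\bar\Pi$ be the one onto the common functions $\phi(x)^Tw$. Then $\Lambda=\Pi-\bar\Pi$ is an orthogonal projection, $\Lambda\Phi=0$, and
$$J(\theta)=\|\Pi\Delta_\theta\|^2=\bar J(\theta)+\|\Lambda\Delta_\theta\|^2,\qquad \bar J(\theta)=\|\bar\Pi\Delta_\theta\|^2.\tag{3}$$
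Here $\bar J$ is the projected Bellman error of the pooled distribution.

A *backup* is a linear map
$$(Gu)(i,x)=\gamma\sum_{s'}p(s'|x)\,g_i(x,s')^Tu,$$
where each $g_i(x,s')$ is a convex combination of the vectors $\phi(s',a)$. It is *common* if $g_i$ does not depend on $i$. It is *greedy at $\theta$* if only maximizers of $Q_\theta(s',\cdot)$ are used.

The difference $V_\theta(s)-V_{\theta'}(s)$ lies between the extreme values of $Q_{\theta-\theta'}(s,\cdot)$. Hence for all $\theta,\theta'$ there is a common backup $G'$ with
$$\Delta_\theta-\Delta_{\theta'}=-(\Phi-G')(\theta-\theta').\tag{4}$$

We call $\theta$ an *equilibrium* if
$$(\Phi-G)^*\Pi\Delta_\theta=0\tag{5}$$
for some $G$ greedy at $\theta$. We call it a *stationary point* if $G$ can also be taken common. By the chain rule, all Clarke stationary points of $J$, including its local minimizers, are stationary in this sense. The two notions differ only at ties, which different agents may resolve differently.

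The *contraction modulus* $\kappa$ is the smallest number such that
$$\gamma^2\sum_s\mu(s)\max_aQ_u(s,a)^2\le\kappa^2\|\Phi u\|^2\quad\text{for all }u.\tag{6}$$
The condition $\kappa<1$ is that of [7], applied to $\mu$. It holds whenever it holds for each $\mu_i$. Jensen's inequality and the stationarity of each $\mu_i$ give $\|Gu\|\le\kappa\|\Phi u\|$ for every backup.

(A4) Either $\kappa<1$, or every $\phi(x)$ is a standard basis vector (*aggregation*).

Under aggregation, $\bar\Pi$ averages over cells, so $\|\bar\Pi Gu\|_\infty\le\gamma\|\Phi u\|_\infty$. In both cases, therefore, there is $c>0$ with
$$\|\bar\Pi(\Phi-G)u\|\ge c|u|\quad\text{for all }G,u.\tag{7}$$
Thus $\bar\Pi(\Phi-G)$ is a bijection onto the range of $\Phi$. By (4), the map $Q_\theta\mapsto Q_\theta+\bar\Pi\Delta_\theta$ is a contraction. Hence $\bar J$ has a unique zero $\theta^\circ$, which equals $\theta^*$ in a realizable problem.

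The *diversity* of the behaviors is measured by
$$\rho=\max_{i,j,x}\frac{\mu_i(x)}{\mu_j(x)},\qquad\eta=\frac{\rho-1}{\rho+1},$$
with $0/0=1$, and with $\eta=1$ if $\rho=\infty$. For $\kappa<1$ we set
$$\omega=\frac{\kappa^2}{1-\kappa^2},\qquad\chi=\eta^2\omega.$$
Note that $\chi\le1$ is equivalent to $\kappa^2(1+\eta^2)\le1$.

*Lemma 1:* Every $f$ satisfies $\|\Lambda f\|\le\|f-\bar\Pi f\|$. If $f$ is common, then $\|\Lambda f\|\le\eta\|f-\bar\Pi f\|$.

*Proof:* The first claim follows from $\Lambda\bar\Pi=0$. For the second we may assume $\rho<\infty$. Write $h=\Lambda f=\phi^Tw_i$ and put $\tilde h=h-\Phi\sum_jq_jw_j$. Since $h$ is orthogonal to the range of $\Phi$, we have $\|\tilde h\|\ge\|h\|$. Let $\Gamma$ be the orthogonal projection onto all common functions, that is, the conditional expectation given $x$.

Wielandt's inequality [17] states that
$$(u^TBv)^2\le\eta^2(u^TBu)(v^TBv)$$
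whenever $u^Tv=0$ and $B$ is positive definite with condition number at most $\rho$. For fixed $x$ with $\mu(x)>0$, apply it to
$$B=\mathrm{diag}\{\mu_i(x)/\mu(x)\},\qquad u_i=\sqrt{q_i},\qquad v_i=\sqrt{q_i}\,\tilde h(i,x).$$
Here $u^Tv=0$ and $u^TBu=1$. Averaging over $x$ gives $\|\Gamma\tilde h\|\le\eta\|\tilde h\|$. Therefore
$$\|h-\Gamma h\|^2=\|\tilde h-\Gamma\tilde h\|^2\ge(1-\eta^2)\|h\|^2,$$
so $\|\Gamma h\|\le\eta\|h\|$. Finally, since $f-\bar\Pi f$ is common,
$$\|h\|^2=\langle h,f-\bar\Pi f\rangle=\langle\Gamma h,f-\bar\Pi f\rangle\le\eta\|h\|\,\|f-\bar\Pi f\|.\qquad\blacksquare$$

*Lemma 2:* Let $\kappa<1$ and $y=\bar\Pi(\Phi-G)u$. Then $\|y\|\ge(1-\kappa)\|\Phi u\|$ and $\|\Lambda Gu\|\le\sqrt\omega\|y\|$. If $G$ is common, then $\|\Lambda Gu\|\le\sqrt\chi\|y\|$.

*Proof:* The first claim is the triangle inequality. Put $t=\|\Phi u\|$. Since $\bar\Pi Gu=\Phi u-y$,
$$\|Gu-\bar\Pi Gu\|^2=\|Gu\|^2-\|\Phi u-y\|^2\le\kappa^2t^2-(t-\|y\|)^2\le\omega\|y\|^2.\tag{8}$$
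The last step is maximization over $t$. Now apply Lemma 1. ∎

## IV. Convergence Analysis

### A. Stationary Points

*Theorem 1:* Let (A1) hold and let $\kappa<1$.

a) If $\kappa^2(1+\eta^2)<1$, every stationary point satisfies
$$(1-\kappa)^2\|Q_\theta-Q_{\theta^\circ}\|^2\le\bar J(\theta)\le\frac{\chi}{(1-\chi)^2}J(\theta^\circ).\tag{9}$$
In a realizable problem, $\theta^*$ is thus the only stationary point.

b) If $\kappa^2(1+\eta^2)=1$ and the problem is realizable, $\theta^*$ is the only local minimizer of $J$.

c) If $\kappa^2(1+\eta)<1$, every equilibrium satisfies (9) with $\omega/(1-\eta\omega)^2$ in place of $\chi/(1-\chi)^2$.

*Proof:* Let (5) hold. Put $e=\theta-\theta^\circ$ and take $G'$ from (4). Then
$$y:=-\bar\Pi\Delta_\theta=\bar\Pi(\Phi-G')e,\qquad\Lambda\Delta_\theta=\Lambda\Delta_{\theta^\circ}+\Lambda G'e.$$
Here $\|y\|^2=\bar J(\theta)$. Lemma 2 gives the left inequality in (9), and also
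$$\|\Lambda\Delta_\theta\|\le\sqrt{J(\theta^\circ)}+\sqrt\chi\|y\|.\tag{10}$$

We test (5) in the Newton direction of the pooled equation, namely the vector $u$ with $\bar\Pi(\Phi-G)u=y$. This gives
$$0=\langle(\Phi-G)u,\Pi\Delta_\theta\rangle=-\|y\|^2-\langle\Lambda Gu,\Lambda\Delta_\theta\rangle,$$
and hence
$$\|y\|^2\le\|\Lambda Gu\|\,\|\Lambda\Delta_\theta\|.\tag{11}$$
For common $G$, Lemma 2 and (10) yield $(1-\chi)\|y\|\le\sqrt{\chi J(\theta^\circ)}$, which proves a). For arbitrary $G$ they yield $(1-\eta\omega)\|y\|\le\sqrt{\omega J(\theta^\circ)}$, which proves c).

For b), let $\theta\ne\theta^*$ be stationary, so that $y\ne0$. Both factors in (11) are at most $\|y\|$, so $\|\Lambda G'e\|=\|y\|$. This forces equality in (8) for $G'e$, and thus $\|G'e\|=\kappa\|\Phi e\|$. By Jensen's inequality and (6),
$$|V_\theta(s)-V_{\theta^*}(s)|=\max_a|Q_e(s,a)|\quad\text{whenever }\mu(s)>0.$$
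The right side is a Lipschitz constant of $t\mapsto V_{\theta^*+te}(s)$, so this function is affine on $[0,1]$. Consequently $J(\theta^*+te)=t^2J(\theta)$ there. Since $J(\theta)>0$, the point $\theta$ is not a local minimizer. ∎

*Remark 2:* In a realizable problem, (10) gives $\bar J\le J\le(1+\chi)\bar J$ everywhere. The threshold is thus the point at which local projections become able to *double* the pooled criterion. For unrestricted behaviors it reads $\kappa\le1/\sqrt2$.

### B. Behavior of the Estimates

Assume (A1)–(A4). Let $P=\Pi$ for Algorithm L and $P=\bar\Pi$ for Algorithm S. Write $P\Delta_\theta=\phi^Tw_i^*(\theta)$, where $w_i^*$ is independent of $i$ in Algorithm S and lies in the range of $C_i$ in Algorithm L. The maps $w_i^*$ are Lipschitz. In Algorithm L, the component of $w_i(n)$ in $\ker C_i$ is constant and never used, so we set it to zero. Define
$$\bar\theta(n)=\frac1N\sum_i\theta_i(n),\qquad U_n=1+|\bar\theta(n)|,$$
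$$d_n=\max_i\big\{|\theta_i(n)-\bar\theta(n)|+|w_i(n)-w_i^*(\bar\theta(n))|\big\}.$$

Let $D_n$ be any of the finitely many noise sequences
$$I\{X_i(n)=x,\ S_i(n+1)=s'\}-\mu_i(x)p(s'|x),\qquad \phi_i(n)[R_i(n)-r(X_i(n))].$$
By the Poisson equation for finite irreducible chains, $D_n$ is a bounded martingale difference plus the increment of a bounded sequence. Hence $\sum_nc_nD_n$ converges with probability 1 (w.p.1) for each of the decreasing square-summable sequences $c_n=\alpha_n,\ \beta_n,\ \alpha_n/\tau_n$.

Fix such a sample path. Summation by parts gives numbers $\epsilon_m\to0$ such that, for *every* sequence $f_k$ and all $n\ge m$,
$$\Big|\sum_{k=m}^nc_kD_kf_k\Big|\le\epsilon_m\Big(\max_{m\le k\le n}|f_k|+\sum_{k=m}^{n-1}|f_{k+1}-f_k|\Big).\tag{12}$$
The remaining arguments are deterministic.

*Lemma 3:* There are $K,c_1>0$ with the following property. For each $\epsilon\in(0,1)$ and all sufficiently large $m$, every run with $n_0\le m$ satisfies
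$$d_n\le\epsilon U_n+K\exp\Big\{-c_1\sum_{k=m}^{n-1}\beta_k\Big\}d_m,\qquad n\ge m.$$

*Proof:* Fix $T$, and consider the window from $m$ until $t_k=\sum_{l=m}^{k-1}\beta_l$ first reaches $T$. Put $M=U_m+d_m$. The estimates below hold as $m\to\infty$, uniformly over runs and over the window.

By Gronwall's inequality all iterates are $O(M)$. Since $\alpha_k/\beta_k\to0$, we get $\bar\theta(k)-\bar\theta(m)=o(M)$. By (A2),
$$|\theta_i(k)-\bar\theta(k)|\le K_0\lambda_0^{k-m}d_m+O(\alpha_mM).\tag{13}$$
In Algorithm S the same bound, with $\beta_m$ in place of $\alpha_m$, holds for the deviation of $w_i$ from its network mean $\bar w$.

In the summed $w$-updates we may therefore replace $\theta_i(k)$ by $\bar\theta(m)$, and in Algorithm S also $w_i$ by $\bar w$, with error $o(M)$. Let $v_k$ be the deviation from $w_i^*(\bar\theta(m))$ of $w_i(k)$ in Algorithm L, or of $\bar w(k)$ in Algorithm S. Its total variation is $O(M)$, so (12) gives
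$$v_k=v_m-\sum_{l=m}^{k-1}\beta_lHv_l+o(M),$$
with $H=q_iC_i$ or $H=C/N$, respectively. The matrix $H$ is positive definite on the subspace containing $v_k$. Comparison with the unperturbed linear recursion yields
$$d_k\le K_1e^{-c_2t_k}d_m+o(M),\qquad U_k=U_m+o(M),\tag{14}$$
with $K_1,c_2>0$ independent of $T$.

Choose $T$ so that $K_1e^{-c_2T}\le1/4$. For large $m$, the end of the window then satisfies
$$d_k-\epsilon U_k\le\tfrac12(d_m-\epsilon U_m).$$
Iterate this over consecutive windows and use (14) in the last, incomplete one. The claim follows with $\epsilon$ multiplied by a fixed constant, which suffices. ∎

*Lemma 4:* Consider a sequence of runs, times $m_j\to\infty$ and scales $M_j$ such that $|\bar\theta(m_j)|+d_{m_j}=O(M_j)$. Assume that either $M_j\equiv1$ or $M_j\to\infty$. Let $z_j$ interpolate linearly the values $\bar\theta(n)/M_j$ of the $j$-th run at the instants $N^{-1}\sum_{k=m_j}^{n-1}\alpha_k$.

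Then a subsequence of $z_j$ converges locally uniformly to a locally Lipschitz $z$ that satisfies, for almost all $t$,
$$\dot z=(\Phi-G(t))^*P\Delta_z,\qquad G(t)\text{ greedy at }z(t).\tag{15}$$
If $M_j\to\infty$, the reward in (15) is zero. If $M_j\equiv1$ and the soft rule is used, $G(t)$ can be taken common.

*Proof:* Lemma 3 and Gronwall's inequality make the $z_j$ bounded and uniformly Lipschitz on bounded intervals. This gives a limit $z$. Since $\beta_n/\alpha_n\to\infty$, Lemma 3 also gives $d_n/M_j\to0$ uniformly on compact subsets of $t>0$.

Fix $t>0$ at which $z$ is differentiable, and consider $[t,t+h]$ for small $h$. Except inside $\hat\phi_i$, freeze $\theta_i/M_j$ at $z(t)$ and $w_i/M_j$ at $w_i^*(z(t))$, taking $r=0$ if $M_j\to\infty$. The resulting error in the difference quotient is $O(h)+o(1)$.

By (12), the reward noise averages out, and the $\alpha$-weighted frequency of the transition $(x,s')$ at agent $i$ tends to $\mu_i(x)p(s'|x)$. Let $g_i(x,s')$ be the $\alpha$-weighted mean of $\hat\phi_i(n)$ over the occurrences of this transition. Actions that are not greedy at $z(t)$ remain so, with a positive margin. Hence $g_i(x,s')$ is within $o(1)$ of a convex combination of greedy features.

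The difference quotient of $z$ is thus within $O(h)$ of the compact set of possible right sides of (15). Letting $h\to0$ proves (15). Here we used $\Phi^*\Delta_z=\Phi^*P\Delta_z$.

For the last claim, (A2) gives $\theta_i(n)-\bar\theta(n)=O(\alpha_n)=o(\tau_n)$ on $[t,t+h]$. Therefore $\hat\phi_i(n)=\bar g_n(S_i(n+1))+o(1)$, where $\bar g_n(s')$ is the soft average computed from $\bar\theta(n)$. The increments of $\tau_n\bar g_n(s')$ are $O(\alpha_n+1/n)=O(\alpha_n)$.

Apply (12) with $c_n=\alpha_n/\tau_n$ and $f_n=\tau_n\bar g_n(s')$. For each transition of positive probability, $g_i(x,s')$ is then within $o(1)$ of the $\alpha$-weighted mean of $\bar g_n(s')$ over the whole interval. That mean does not depend on $i$. ∎

*Theorem 2:* Let (A1)–(A4) hold, with either rule. Then w.p.1 every run is bounded, $\theta_i(n)-\bar\theta(n)\to0$, and the following hold.

a) Algorithm S converges to $\theta^\circ$. In particular, so does a single agent ($N=1$).

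b) All accumulation points of Algorithm L are equilibria, and under the soft rule they are stationary points. In a realizable problem, Algorithm L therefore converges to $\theta^*$ if $\kappa^2(1+\eta)<1$. Under the soft rule it does so if $\kappa^2(1+\eta^2)<1$.

c) Suppose that on an open set $\mathcal U\ni\theta^\dagger$, (15) reduces to $\dot z=-H(z-\theta^\dagger)$ with $H$ positive definite, and that $\mathcal U$ is forward invariant for this equation. Fix initial values whose mean $\bar\theta$ lies in $\mathcal U$. Then the run converges to $\theta^\dagger$ for all sufficiently large $n_0$. In particular, the probability of this convergence tends to 1 as $n_0\to\infty$.

*Proof:* *Boundedness.* Lemma 3 gives $d_n=o(U_n)$. When $r=0$, we have $\Delta_z=-(\Phi-G(t))z$. Then (15) and (7) imply
$$\frac{d}{dt}|z|^2=-2\|P(\Phi-G(t))z\|^2\le-2c^2|z|^2.$$
It follows that $|\bar\theta|$ decreases over one unit of interpolated time after $m$, whenever $m$ and $|\bar\theta(m)|$ are large enough. Otherwise Lemma 4 with $M_j=|\bar\theta(m_j)|$ would contradict this inequality. Within one unit of time, $U_n$ grows by at most a fixed factor. Hence $U_n$ is bounded and $d_n\to0$.

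*Descent.* Let $W(\theta)=\|P\Delta_\theta\|^2$. Along a solution of (15), $V_z(s)-Q_z(s,a)$ is nonnegative, so its derivative vanishes at almost every time at which $a$ is greedy. Thus $\frac{d}{dt}\Delta_z=-(\Phi-G(t))\dot z$ and
$$\dot W=-2|\dot z|^2\quad\text{almost everywhere}.\tag{16}$$

Suppose two rest points $\theta,\theta'$ of (15) have the same sets of greedy actions. Then (4) holds with either of their backups. So $\Delta_\theta-\Delta_{\theta'}$ is orthogonal to both $P\Delta_\theta$ and $P\Delta_{\theta'}$, and $W(\theta)=W(\theta')$. Hence $W$ takes finitely many values at rest points.

If $W(\bar\theta(n))$ did not converge, it would cross upwards, infinitely often, an interval $[W_1,W_2]$ containing none of these values. Apply Lemma 4 at the last instant with $W\le W_1$ before each crossing. The limit starts at level $W_1$ and stays at or above it for a positive time. By (16) it is then at rest, a contradiction.

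So $W(\bar\theta(n))$ converges, and by (16) all limits in Lemma 4 are constant. Every accumulation point is therefore a rest point, with a common backup under the soft rule. Together with Theorem 1 this proves b). For $P=\bar\Pi$, the bijectivity in (7) shows that a rest point has $\bar\Pi\Delta_\theta=0$, which proves a).

*Trapping.* Choose a closed ball $\mathcal B\subset\mathcal U$ of radius $2\epsilon$ around $\theta^\dagger$. Solutions of (15) starting in $\mathcal U$ are unique and tend to $\theta^\dagger$. By Lemma 4, the run enters the concentric ball of radius $\epsilon$ for all large $n_0$.

Suppose it later leaves $\mathcal B$ for infinitely many $n_0$. Apply Lemma 4 at the last instants in the smaller ball before these exits, where $d_n$ is bounded by Lemma 3. The limit starts at distance $\epsilon$ from $\theta^\dagger$ and gets no closer for a positive time. This is impossible, since $H$ is positive definite. The run thus stays in $\mathcal B$, where $\theta^\dagger$ is the only rest point. ∎

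## V. Counterexamples

We first show that the thresholds of Theorem 1 and the constant $\chi/(1-\chi)^2$ cannot be improved.

*Theorem 3:* Fix $\gamma\in(0,1)$ and $\eta\in(0,1]$. There is a family of two-agent problems with two features, diversity $\eta$ and $\kappa=\gamma$, with the following properties.

a) In every realizable member, a single agent converges to $\theta^*$ w.p.1, for *every* stationary behavior policy and all initial values.

b) If $\kappa^2(1+\eta^2)>1$, some realizable member has a strict local minimizer $\theta^\dagger$ of $J$ whose greedy policy is not optimal. Theorem 2c) applies to Algorithm L, with $\mathcal U$ a half-plane.

c) If $\kappa^2(1+\eta^2)<1$, the ratio $\bar J(\theta)/J(\theta^\circ)$ at strict local minimizers of $J$ comes arbitrarily close to $\chi/(1-\chi)^2$.

d) If $\kappa^2(1+\eta)>1$, some realizable member has an equilibrium other than $\theta^*$.

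*Proof:* The actions are $a=\pm1$. For $L\ge1$, the states are $s_0,s_1,s_2$ and $(\sigma,l)$, where $\sigma=\pm1$ and $1\le l\le L$.

| State | $\phi^T$ | Next state |
|---|---|---|
| $s_0$ | $(0,0)$ | $s_0$ or $s_1$, with equal probabilities |
| $s_1$ | $(0,a)$ | $s_2$ |
| $s_2$ | $(a,0)$ | $(a,1)$ |
| $(\sigma,l)$ | $(\sigma\gamma^l,0)$ | $(\sigma,l+1)$ if $l<L$, otherwise $s_0$ |

Put $Z=L+4$ and $c_L=\sum_{l=0}^L\gamma^{2l}$. Under any behavior policy, $s_1$, $s_2$ and each level $l$ have mass $1/Z$, so $C_i=\mathrm{diag}\{c_L,1\}/Z$. Moreover, $|Q_u(s,a)|$ does not depend on $a$, so $\kappa=\gamma$. Theorem 2a) gives a).

Write $\theta=(\xi,\zeta)$ and let $\theta^\circ=(-1,1)$. For $b\ge0$, define
$$r(x)=Q_{\theta^\circ}(x)-\gamma\sum_{s'}p(s'|x)V_{\theta^\circ}(s')-\gamma b\,I\{s=s_1\}.$$
For $b=0$ the problem is realizable, with $\theta^*=\theta^\circ$. Take $q_1=q_2=1/2$. The agents act uniformly, except that at $s_1$ they choose $a=1$ with probabilities $(1\pm\eta)/2$. Thus $\rho=(1+\eta)/(1-\eta)$, as required.

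At $s_1$ we have $\Delta_\theta=\gamma(|\xi|-1-b)-a(\zeta-1)$. At $s_2$ and at the levels $l<L$, the residual is $-(1-\gamma^2)(\xi+1)$ times the first feature. At level $L$ it is $-(\xi+1)$ times that feature. Since $(1-\gamma^2)\sum_{l=0}^{L-1}\gamma^{2l}+\gamma^{2L}=1$,
$$Z\,E_{\mu_i}\{\phi\Delta_\theta\}=\big(-(\xi+1),\ \pm\eta\gamma(|\xi|-1-b)-(\zeta-1)\big)^T.$$
It follows that
$$Z\bar J=\frac{(\xi+1)^2}{c_L}+(\zeta-1)^2,\qquad ZJ=Z\bar J+\eta^2\gamma^2(|\xi|-1-b)^2.\tag{17}$$
In particular, $\theta^\circ$ is indeed the zero of $\bar J$.

Let $\chi_L=\eta^2\gamma^2c_L$, so that $\chi_L\uparrow\chi$ as $L\to\infty$. If $\chi_L(1+b)>1$, then $J$ has the strict local minimizer
$$\theta^\dagger=(\xi^\dagger,1),\qquad\xi^\dagger=\frac{\chi_L(1+b)-1}{1+\chi_L}>0.$$

For b), take $b=0$ and $\chi_L>1$. At $s_2$, the parameter $\theta^\dagger$ selects $a=1$, whose optimal action value is $-1$, while the other action has value $1$. On $\mathcal U=\{\xi>0\}$ the right side of (15) equals $-\nabla J/2$. Ties at $s_1$ have no effect, because $s_1$ is entered only from $s_0$, where $\phi=0$. By (17) the equation is linear and diagonal, so $\mathcal U$ is forward invariant.

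For c), let $b\downarrow1/\chi_L-1$. Then
$$\frac{\bar J(\theta^\dagger)}{J(\theta^\circ)}=\frac{(1+\xi^\dagger)^2}{\chi_Lb^2}\to\frac{\chi_L}{(1-\chi_L)^2},$$
and it remains to let $L\to\infty$.

For d), take $b=0$ and $\theta=(0,1)$. The second component of (5) vanishes. At $s_1$ we have $|\Pi\Delta_\theta|=\eta\gamma$, and both actions are greedy at $s_2$. As $G$ varies, $Z$ times the first component of (5) therefore fills the interval $-1/c_L+[-\eta\gamma^2,\eta\gamma^2]$. For large $L$ this contains zero, since $\eta\omega>1$. ∎

*Remark 3:* For $\gamma=\eta=0.9$, five states suffice ($L=1$), and the network is attracted to $\xi^\dagger\approx0.086$ instead of $-1$. For $\gamma=0.99$ and large $L$, action probabilities $0.58$ and $0.42$ at a single state are enough. Attaching $m$ copies with separate features to $s_0$ gives $2^m-1$ spurious minima.

*Remark 4:* The trap is not a consequence of nonsmoothness. For a Gibbs target policy with fixed temperature $\tau$, as in [12], the term $|\xi|$ in (17) becomes $\xi\tanh(\xi/\tau)$. The strict minimum near $\theta^\dagger$ persists for all small $\tau$.

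Contraction in the maximum norm, which suffices for a single agent, gives no corresponding guarantee for the network.

*Theorem 4:* For every $\gamma\in(0,1)$ and $\rho_0>1$ there is a realizable problem with four states, two actions and state aggregation features, such that:

a) a single agent converges to $\theta^*$ w.p.1 under every behavior policy with positive action probabilities;

b) for two such agents with $\rho\le\rho_0$, the criterion $J$ has a strict local minimizer with a non-optimal greedy policy, which attracts Algorithm L in the sense of Theorem 2c).

*Proof:* The states are $s_1,\dots,s_4$, with $s_1$ and $s_2$ aggregated. The actions are $a\in\{0,1\}$ and the reward is $-a$. The optimal Q-function is $-a$, which is representable. Put $\lambda=\gamma(1-\gamma)/(2-\gamma^2)\in(0,1)$. The transitions are:

- $s_1\to s_3$ and $s_4\to s_2$;
- $s_3\to s_1$ under $a=0$, and $s_3\to s_4$ under $a=1$;
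- $s_2\to s_4$ with probability $\lambda$, and otherwise to $s_1$ or $s_2$ with equal probabilities.

Part a) follows from Theorem 2a).

Both agents act uniformly at $s_1,s_2$ and choose $a=0$ at $s_4$ with probability $\epsilon$. At $s_3$, agent $i$ chooses $a=1$ with probability $b_i\in(0,1)$. The state distributions do not depend on $\epsilon$, and the balance equations give
$$\mu_i(s_2)/\mu_i(s_1)=2b_i/(1-\lambda).$$
Fix $b_1\ne b_2$ so close that $\rho\le\rho_0$.

The criterion $J_\epsilon$ is a weighted sum of squared cell averages of $\Delta_\theta$, and it is affine in $\epsilon$. The two agents average $\Delta_\theta(s_1,a)$ and $\Delta_\theta(s_2,a)$ with different weights. Hence $J_0$ is a positive definite quadratic form in the seven residuals other than $\Delta_\theta(s_4,0)$.

Since $2\lambda/\gamma+(1-\lambda)\gamma=1$, these seven residuals vanish at the point
$$\begin{gathered}
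Q(s_1,a)=Q(s_2,a)=\gamma-a,\qquad Q(s_3,0)=\gamma^2,\qquad Q(s_3,1)=1,\\
Q(s_4,0)=2/\gamma,\qquad Q(s_4,1)=\gamma^2-1.
\end{gathered}$$
There are no ties at this point, and the greedy action at $s_3$ is the non-optimal $a=1$.

Consider a small perturbation that keeps the seven residuals zero. Let $v_1,v_3,v_4$ be the resulting changes of $V$ at $s_1,s_3,s_4$. Then
$$v_1=\gamma v_3,\qquad v_3=\gamma v_4,\qquad v_3=\lambda v_4+(1-\lambda)v_1.$$
These equations give $0=[\gamma(1-\gamma)-\lambda(1-\gamma^2)]v_4=\lambda v_4$. All three changes vanish, and the residual equations then fix the non-greedy entries as well.

Thus $J_0$ is locally quadratic with a positive definite Hessian. For small $\epsilon>0$, the criterion $J_\epsilon$ has a nearby minimizer with a positive definite Hessian and the same greedy policy. Theorem 2c) applies with $\mathcal U$ a small ball around it. ∎

## VI. Conclusion

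In this paper we have shown that consensus can create spurious minima which none of the agents has alone. For representable optimal Q-functions, their absence is guaranteed exactly when $\kappa^2(1+\eta^2)\le1$. Under state aggregation they can appear at any discount factor. Sharing the auxiliary parameters eliminates them in both settings, at the cost of doubling the message length.

One question remains open. When $\kappa^2(1+\eta^2)<1\le\kappa^2(1+\eta)$, global convergence of Algorithm L has been proved only under the soft rule. We have not determined whether, under the greedy rule, sample paths can stall at the tie equilibria of Theorem 3d).
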